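\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{col}[theorem]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
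\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{How Many Constraints Does Distributionally Robust Regression Need to Resist Outliers?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much protection against outliers {\em Distributionally Robust Optimization (DRO)} can give in linear regression with $d$ Gaussian predictors. The answer depends on the number $k$ of variables in the dual program, which counts the regression coefficients and the multipliers of the constraints defining the ambiguity set. For $3d\le k\le d^2$, the largest tolerable fraction of outliers is $\sqrt{k}/d$. Below that level, the smallest bias under a fraction $q$ of outliers is $qd/\sqrt{k}$ times the noise level. The lower bound assumes no smoothness, equivariance or consistency, and it holds for every estimator determined by $k$ exact averages of the data, even adaptively chosen ones. In particular, for any convex loss, transportation cost, radius and convex penalty, a fraction $O(d^{-1/2}\log^4 d)$ of outliers can make Wasserstein DRO return the same answer on nearly noiseless data as on pure noise. Tolerating a constant fraction takes nearly $d^2$ constraints. We give a DRO formulation that attains the trade-off for every $k$. The proof rests on a sharp bound for the dimension of any function space that majorizes the absolute values of all linear forms.
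\end{abstract}

\section{Introduction}\label{s1}

In the linear model
\[
y=\bx'\bbeta^*+\sigma\xi,\qquad \bx\in\R^d,
\]
a few corrupted samples can move the least squares fit arbitrarily far. {\em Least Absolute Deviation (LAD)} regression withstands gross errors in $y$, but not outliers with large predictors, known as leverage points. Estimators such as least median of squares \citep{R84} withstand both, at the price of a nonconvex program. One would like the same protection from a convex program.

\citet{CP17} proposed to obtain it from {\em Distributionally Robust Optimization (DRO)}. They minimize the worst expected absolute residual over a Wasserstein ball around the empirical distribution, which leads to
\begin{equation}\label{cp}
\min_{\bbeta}\ \frac1N\sum_{i=1}^N|y_i-\bx_i'\bbeta|+\epsilon\|(-\bbeta,1)\|_* .
\end{equation}
They study which loss, norm and penalty work best, and report good simulations with 30\% outliers in $\bx$ and $y$. Their guarantees, however, do not involve the fraction of outliers. Program (\ref{cp}) itself can be broken by one leverage point: the sample $(\bx,y)=R(\be_1,t)$ forces $\beta_1\to t$ as $R\to\infty$. But DRO leaves much freedom. One may downweight large predictors, change the transportation cost, replace the ball, or add constraints. We ask what the best of all these choices can achieve.

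Classical robust statistics answers related questions for special classes. The breakdown point of generalized M-estimators tends to zero with $d$ \citep{MBY79}, and the one with the smallest maximum bias is LAD with weights $1/\|\bx\|$ \citep{MYZ89}. \citet{HS93} show that locally linear estimators pay a dimension-dependent price for infinitesimal contamination. These are the closest precursors of our lower bound. They use either the form of the estimating equation or a linear expansion at the model, and neither is available for a general DRO program.

In the DRO literature, the sensitivity of worst-case objectives to outliers has been observed by \citet{Z21}, and \citet{BLLZ24} contrast the pessimism of DRO with the optimism of robust statistics. \citet{NGS23} combine a Wasserstein ball with trimming and second moment constraints, and bound the excess risk. \citet{F26} report experiments in which the advantage of that method fades as the dimension grows. Algorithms with dimension-free guarantees control second moments in every direction \citep{DKKLMS16,DKS19,PJL20}, which amounts to about $d^2/2$ scalar quantities. We know of no result that excludes a much smaller family of cleverly chosen nonlinear constraints. Statistical query lower bounds \citep{DKS17,DKS19} do not exclude it, because they rely on errors in the answers to bounded queries, whereas a DRO program uses exact averages of arbitrary functions. The quadratic barrier of \citet{A26} concerns a different resource, the sample size when the covariance is unknown.

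Our contributions are the following.
\begin{enumerate}
\item We prove that any $k\ge d$ averages can be matched exactly between pure noise and a nearly noiseless regression with a fraction $O(\sqrt{k}\log^4 d/d)$ of outliers (Theorem~\ref{match}). This bounds the breakdown point and the bias of every convex formulation with $k$ variables. Wasserstein DRO has $k=d+1$.
\item We give a DRO formulation with the absolute residual loss that matches both bounds up to logarithmic factors, for all $k$ between $3d$ and $d^2$ (Theorem~\ref{main}). It also has a finite-sample guarantee.
\item We prove the underlying geometric inequality, which is sharp up to a constant (Lemma~\ref{core}). It implies that a linear space containing a majorant of $|\bw'\ba|$ with Gaussian mean $O(1)$, for every unit vector $\bw\in\R^d$, has dimension $\Omega(d^2)$. Thus no function space does this job more economically than the quadratic polynomials.
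\end{enumerate}

Section~\ref{s2} defines the class of formulations and introduces the one that is nearly optimal. Section~\ref{s3} states the lower and upper bounds. Section~\ref{s4} applies them to existing procedures, and Section~\ref{s5} concludes. Proofs are in Appendix~\ref{A}.

\textbf{Notational conventions:} Vectors and matrices are bold, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\bz=(\bx,y)$ and $\mu[f]=\int f\,d\mu$. The vector $\ba$ is standard Gaussian, and $\omega(\cK)=\E\sup_{\bw\in\cK}\bw'\ba$ is the Gaussian width of $\cK$. The polar of $\cK$ is $\cK^\circ$, and $\bP_{\cE}$ is the orthogonal projection onto $\cE$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds a sufficiently large absolute constant.

\section{Problem Statement and the Class of Formulations}\label{s2}

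We use the most favorable clean model, which makes the lower bound stronger.

\begin{ass}\label{a1}
The clean distribution $\PP_{\bbeta^*,\sigma}$ is the law of $(\bx,\bx'\bbeta^*+\sigma\xi)$, where $\bx\sim N(\bzero,\bI_d)$ and $\xi\sim N(0,1)$ are independent and $\sigma>0$.
\end{ass}

\begin{ass}\label{a2}
The observed distribution $\QQ$ is within total variation distance $q$ of $\PP_{\bbeta^*,\sigma}$.
\end{ass}

Thus a fraction $q$ of the data may be replaced. We call $\PP_0=\PP_{\bzero,1}$ {\em pure noise}. An estimator is a map $T$ from distributions to subsets of $\R^d$, the solution sets. As usual in robust statistics, we measure the error that remains with unlimited data by the {\em maximum bias}
\[
B(T,q)=\sup\Bigl\{\|\bbeta-\bbeta^*\|/\sigma:\ \bbeta\in T(\QQ),\ (\bbeta^*,\sigma,\QQ)\text{ satisfy Assumptions \ref{a1} and \ref{a2}}\Bigr\}.
\]
We set $B(T,q)=\infty$ if one of these solution sets is empty. The estimator {\em breaks down} at level $q$ if $B(T,q)=\infty$. It may be designed with knowledge of $q$.

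\begin{defi}\label{convex}
A {\em convex formulation with $k$ variables} is a program
\begin{equation}\label{form}
\min_{\btau=(\bbeta,\boldsymbol{\lambda})\in\R^d\times\R^{k-d}}\ F_{\QQ}(\btau),\qquad F_{\QQ}(\btau)=\QQ[\rho(\btau,\cdot)],
\end{equation}
where $\rho(\btau,\bz)\in(-\infty,\infty]$ is jointly measurable, and convex and lower semicontinuous in $\btau$. The integral is $+\infty$ when the positive part is not integrable. The set $T(\QQ)$ consists of the $\bbeta$-parts of the minimizers, and is empty unless the minimum is finite and attained.
\end{defi}

Convex penalties and constraints can be absorbed into $\rho$, so (\ref{cp}) has $d$ variables. More generally, take a loss $\ell(\bbeta,\bz)$ that is convex in $\bbeta$, a transportation cost $\mathsf{c}$ and a budget $\epsilon>0$. Under the usual conditions for strong duality \citep{BM19}, the DRO problem is (\ref{form}) with
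\[
\rho(\bbeta,\lambda,\bz)=\lambda\epsilon+\sup_{\tilde\bz}\{\ell(\bbeta,\tilde\bz)-\lambda\,\mathsf{c}(\bz,\tilde\bz)\},\qquad \lambda\ge0 .
\]
This has $d+1$ variables and covers Wasserstein balls of every finite order. A $\phi$-divergence ball gives $d+2$ variables \citep{BT13}. Each further scalar moment constraint on the worst-case distribution adds one multiplier.

The lower bound uses only one property of these programs. Call $\QQ$ {\em comparable} to $\PP_0$ if it has a density with respect to $\PP_0$ that is bounded away from zero.

\begin{defi}\label{order}
An estimator $T$ has {\em order $k$} if there are $\bbeta_0\in T(\PP_0)$ and $\psi_1,\dots,\psi_k\in L_1(\PP_0)$ such that $\bbeta_0\in T(\QQ)$ for every comparable $\QQ$ with $\QQ[\psi_j]=\PP_0[\psi_j]$ for all $j$.
\end{defi}

\begin{theorem}\label{cert}
A convex formulation with $k$ variables and $T(\PP_0)\neq\emptyset$ has order $k+1$. The functions can be chosen so that $T(\QQ)=T(\PP_0)$ for all the distributions $\QQ$ in Definition~\ref{order}.
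\end{theorem}

Since the solution sets coincide, a rule for selecting a point from the solution set does not affect the lower bound.

We now describe the formulation that attains the bound. Fix $q\in(0,1/4]$, $\alpha\ge0$ and an integer $b\in[1,d]$. Split $\bx$ into $s=\lceil d/b\rceil$ blocks $\bx_{(1)},\dots,\bx_{(s)}$ of size at most $b$. Let $\Omega(\QQ)$ be the set of probability distributions $\tilde\QQ$ such that
\[
(1-2q)\tilde\QQ\le\QQ,\qquad (1-2q)\,\tilde\QQ[\bx_{(i)}\bx_{(i)}']\preceq(1+\alpha)\bI,\quad i=1,\dots,s.
\]
The {\em block formulation} is
\begin{equation}\label{block}
\min_{\bbeta}\ \sup_{\tilde\QQ\in\Omega(\QQ)}\tilde\QQ[\ell_{\bbeta}],\qquad \ell_{\bbeta}(\bz)=|y-\bx'\bbeta|-|y|.
\end{equation}
Subtracting $|y|$ keeps the objective finite for arbitrary outliers. Matrix moment constraints in DRO go back to \citet{DY10}, and their combination with trimming appears in the works cited in Section~\ref{s1}. The block size lets us vary the number of constraints.

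\begin{theorem}\label{dual}
Under Assumptions \ref{a1} and \ref{a2}, program (\ref{block}) has the same solutions as the convex formulation with
\[
\rho=\Bigl(\ell_{\bbeta}(\bz)+\lambda-\sum_{i=1}^s\bx_{(i)}'\bLambda_i\bx_{(i)}\Bigr)_+-(1-2q)\lambda+(1+\alpha)\sum_{i=1}^s\tr\bLambda_i,\qquad \lambda\in\R,\ \bLambda_i\succeq0 .
\]
This formulation has at most $3db$ variables.
\end{theorem}

On an empirical distribution it is a semidefinite program, and for $b=1$ a linear program.

\section{Performance Limits and Guarantees}\label{s3}

Section~\ref{lower} bounds the bias of all estimators of order $k$ from below. Section~\ref{upper} bounds the bias of (\ref{block}) from above. Both bounds are expressed through
\[
\Gamma(t)=\frac{t}{\sqrt{1-t^2}}\quad(0\le t<1),\qquad \Gamma(t)=\infty\quad(t\ge1).
\]

\subsection{A Lower Bound for Every Formulation}\label{lower}

Adding outliers cannot cancel an increase in the average of a nonnegative function. By duality, this is the only obstacle to hiding a signal from a given list of averages. A list that detects a signal in every direction must therefore span many nonnegative functions that correlate with linear forms. The next lemma says that this takes many dimensions.

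\begin{lem}\label{core}
Let $\cU$ be a linear space of Gaussian-integrable functions on $\R^n$, of dimension at most $k$. There is a unit vector $\bw$ such that every $h\in\cU$ with $h(\ba)\ge|\bw'\ba|$ almost everywhere satisfies
\[
\E h(\ba)\ge\frac{n}{2\sqrt{4k+n+4}} .
\]
\end{lem}

The bound is sharp up to a constant for $1\le k\le n^2$. The single function $\|\ba\|$ has mean at most $\sqrt n$. With $s$ equal blocks, the majorants $\frac{\sqrt s}{2}\bigl(1+\sum_i(\bw_{(i)}'\ba_{(i)})^2\bigr)$ have mean $\sqrt s$ and span $O(n^2/s)$ dimensions.

Lemma~\ref{core} finds one poorly monitored direction. To control the nonlinear effects of a strong signal we need a direction that is also random. This is possible inside a large subspace, at the cost of a logarithm.

\begin{lem}\label{width}
Let $\cU$ be as above with $n=d\le k$, and put
\[
\cW=\{\bw\in\R^d:\ \text{some }h\in\cU\text{ has }h(\ba)\ge|\bw'\ba|\text{ a.e. and }\E h(\ba)\le1\}.
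\]
There is a subspace $\cE$ of dimension at least $d/2$ such that, for $\bu$ uniform on its unit sphere,
\[
\E\sup_{\bw\in\cW}|\bw'\bu|\le C\frac{\sqrt k}{d}\log d .
\]
\end{lem}

For a unit vector $\bu$ and $\delta\in(0,1)$, write $\PP_{\delta\bu}$ for $\PP_{\delta\bu,\sqrt{1-\delta^2}}$. This model has the same marginals of $\bx$ and of $y$ as pure noise, and it becomes noiseless as $\delta\to1$. Our central result hides it from any $k$ averages.

\begin{theorem}\label{match}
Let $d\le k\le2d^2$ and $\psi_1,\dots,\psi_k\in L_1(\PP_0)$. Let $q,\eta,\delta\in(0,1)$ satisfy $L:=\log(d/\eta)\le d^{1/6}$ and
\[
\delta\le\frac{c\,q\,d}{\sqrt k\,L^4}.
\]
There are a unit vector $\bu$, a set $\cG$, and distributions $\QQ_+,\QQ_-$ comparable to $\PP_0$, such that for both signs
\begin{enumerate}
\item[(i)] $\QQ_\pm[\psi_j]=\PP_0[\psi_j]$ for $j=1,\dots,k$;
\item[(ii)] $\QQ_\pm\ge(1-q)\PP_{\pm\delta\bu}$ on $\cG$, and $\PP_{\pm\delta\bu}(\cG)\ge1-\eta$.
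\end{enumerate}
\end{theorem}

By (ii), $\QQ_\pm$ is within total variation distance $\eta$ of a mixture $(1-q)\PP_{\pm\delta\bu}+q\PP_{out}$, the contamination model of \citet{CP17}. Here $\eta$ may be any inverse power of $d$, so the adversary essentially only adds points. The exceptional set cannot be removed entirely: for large $R$, the $2d$ indicators of the events $\{\pm x_j>R,\ y>R\}$ rule out every exact mixture with the given $\delta$.

\begin{col}\label{bias}
If $T$ has order $k$, where $d\le k\le 2d^2$, and $d^{-10}\le q<1$, then
\[
B(T,q)\ge\Gamma\Bigl(\frac{c\,q\,d}{\sqrt k\,\log^4d}\Bigr).
\]
\end{col}

On the distributions that prove this bound, the error is at least $\|\bbeta^*\|$. The estimator does no better there than the null estimator $\bbeta=\bzero$.

\subsection{A Matching Guarantee}\label{upper}

The block formulation works because {\em every} member of $\Omega(\QQ)$ limits the leverage of the outliers. It does not matter which member the supremum selects.

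\begin{theorem}\label{up}
Let $q\le1/4$ and $\kappa=q\sqrt{s+\log(1/q)}$.
\begin{enumerate}
\item[(a)] With $\alpha=0$, the block formulation satisfies $B(T,q)\le\Gamma(C\kappa)$.
\item[(b)] Draw $N\ge1/q$ independent samples from $\PP_{\bbeta^*,\sigma}$. Let an adversary inspect them and replace at most $qN$, and let $\QQ$ be the resulting empirical distribution. Take $\alpha=C\sqrt{(b+\log d)/N}$. If $\kappa+\alpha\sqrt s\le c$, then with probability at least $1-1/d$, every solution of (\ref{block}) satisfies
\[
\|\hat\bbeta-\bbeta^*\|\le C\sigma\Bigl(q\sqrt{s+\log(1/q)}+\sqrt{(d+s\log d)/N}\Bigr).
\]
\end{enumerate}
\end{theorem}

For $b=d$, part (b) gives the rate $q\sqrt{\log(1/q)}+\sqrt{d/N}$ from a single convex program. Rates of this kind are known for methods that filter the predictors first \citep{PJL20}. The point here is the dependence on $b$, which combines with Corollary~\ref{bias} to give our main result.

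\begin{theorem}\label{main}
Let $3d\le k\le d^2$ and $d^{-10}\le q<1$. Let $B^*(k,q)$ be the infimum of $B(T,q)$ over convex formulations with at most $k$ variables. Then
\[
\Gamma\Bigl(\frac{c\,q\,d}{\sqrt k\,\log^4d}\Bigr)\ \le\ B^*(k,q)\ \le\ \Gamma\Bigl(Cq\Bigl(\frac{d}{\sqrt k}+\sqrt{\log(1/q)}\Bigr)\Bigr).
\]
In particular, the best breakdown point $q^*(k)=\sup\{q<1:B^*(k,q)<\infty\}$ satisfies
\[
c\,\frac{\sqrt k}{d}\ \le\ q^*(k)\ \le\ C\,\frac{\sqrt k}{d}\log^4d .
\]
\end{theorem}

\section{Implications for Existing Procedures}\label{s4}

\subsection{Wasserstein and divergence balls}

Every Wasserstein or $\phi$-divergence formulation of Section~\ref{s2} breaks down at level $Cd^{-1/2}\log^4d$. The choice of loss, norm, radius and penalty does not change this. Tolerating a fraction $q\ge Cd^{-1/2}\log^4 d$ requires at least $cq^2d^2/\log^8d$ multipliers.

Tuning on the data helps little. \citet{CP17} select the radius from a grid by the median absolute residual on validation data. At the population level, each of $G$ grid points contributes $d+2$ functions by Theorem~\ref{cert}, and one indicator that fixes the median. The tuned estimator therefore has order $G(d+3)$, and it breaks down at level $C\sqrt{G/d}\,\log^4d$. These are worst-case statements for large $d$. They do not conflict with simulations for particular outlier distributions in 20 or 30 dimensions.

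\subsection{Estimating equations}

Consider any system of $k$ equations $\QQ[\bpsi(\btau,\cdot)]=\bzero$ that has a root at $\QQ=\PP_0$. The estimator formed by its roots has order $k$, with no convexity needed. If $k=O(d)$, that root is still a root for some nearly noiseless regression with a fraction $Cd^{-1/2}\log^4d$ of outliers. For example, the first-order conditions of an S-estimator cannot certify a good fit, although its global minimizer has a high breakdown point.

\subsection{Iterative algorithms}

Suppose a deterministic algorithm sees the distribution only through $k$ exact averages, each chosen after seeing the earlier ones. It has order $k$: take the functions it queries on $\PP_0$, and note that it runs identically on any $\QQ$ that matches them. A method that computes $O(d)$ averages per pass, such as a gradient method with clipping or reweighting, therefore needs $\Omega(q^2d/\log^8d)$ passes to tolerate a fraction $q$. The same holds for a randomized method if the adversary knows its random seed. The argument does not apply when the seed is hidden, which is the setting of fast randomized filters such as that of \citet{DHL19}.

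\section{Conclusions}\label{s5}

A convex DRO formulation can resist a constant fraction of leverage outliers, but it needs nearly $d^2$ constraints to do so. With $k$ variables, the best breakdown point is $\sqrt k/d$ and the best bias below it is $\sigma qd/\sqrt k$, up to logarithmic factors. A single Wasserstein constraint lies at the weak end of this range.

We have not optimized the logarithms. The lower bound concerns the population program, and it does not cover ambiguity sets whose duals are infinite-dimensional, such as kernel balls. The upper bound uses the known covariance of the predictors. The corresponding trade-off for unknown covariance remains open.

\appendix
\section{Background Results and Proofs}\label{A}

\subsection{Standard results used below}

\begin{enumerate}
\item[(F1)] Let $F=\PP[\rho]$, with $\rho$ as in Definition~\ref{convex}, be proper and have a domain with nonempty interior. For $\btau\in\dom F$, each element of $\partial F(\btau)$ is the sum of a normal vector to $\dom F$ at $\btau$ and $\PP[\bpsi]$, for some integrable $\bpsi$ with $\bpsi(\bz)\in\partial\rho(\btau,\bz)$ a.e.\ \citep[Theorem 7.47]{SDR09}.
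\item[(F2)] A standard Gaussian conditioned on a convex set has covariance at most $\bI$ \citep{BL76} and log-concave marginals. A log-concave density on $\R$ with standard deviation $\varsigma$ is at most $1/\varsigma$ \citep{LV07}. Hence such a variable $X$ has $\E|X+t|\ge\varsigma/4$ for all $t$.
\item[(F3)] Let $\cK\subset\R^n$ be a symmetric convex body, $n\ge2$. There is a positive definite $\bA$ with $\omega(\bA\cK)\,\omega(\bA^{-1}\cK^\circ)\le Cn\log n$. There is also a subspace $\cF$ of dimension $\lfloor n/2\rfloor$ such that $\cK\cap\cF$ has radius at most $C\omega(\cK)/\sqrt n$. These are the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier, and Milman's low $M^*$ estimate; see \citet{P89}. Linear contractions do not increase $\omega$.
\item[(F4)] Let $H_j$ be the orthonormal Hermite polynomials and $\Pi_j$ the projection onto the Gaussian chaos of degree $j$. For $|t|<1$, the operator $O_t=\sum_jt^j\Pi_j$ preserves nonnegativity and means. Mehler's formula gives $d\PP_{\delta\bu}/d\PP_0=\sum_j\delta^jH_j(y)H_j(\bu'\bx)$ in $L_2(\PP_0)$, and $\E H_j(\bu'\bx)H_j(\bv'\bx)=(\bu'\bv)^j$ for unit vectors. Hypercontractivity gives $\|\Pi_jf\|_{L_2}\le p^{j/2}\|f\|_{L_{p/(p-1)}}$ for $p\ge2$. See \citet{J97}.
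\end{enumerate}

We also use an elementary bound. Let $\mathcal H$ be a set of vectors of norm at most $R$ in an $m$-dimensional subspace of a Hilbert space, and let $A$ be a bounded operator into $L_2$ of a probability space. If $\phi_1,\dots,\phi_m$ is an orthonormal basis of the subspace, then $|Af|\le R(\sum_i(A\phi_i)^2)^{1/2}$ for $f\in\mathcal H$. Hence
\begin{equation}\label{sup}
\E\sup_{f\in\mathcal H}|Af|\le R\sqrt m\,\|A\| .
\end{equation}

\subsection{Proof of Theorem \ref{cert}}

\begin{proof}
Let $\hat\btau$ minimize $F_{\PP_0}$, and apply (F1) in the affine hull of $\dom F_{\PP_0}$. We obtain an integrable $\bpsi$ with values in $\R^k$ such that, for every $\btau\in\dom F_{\PP_0}$,
\[
\Delta_{\btau}:=\rho(\btau,\cdot)-\rho(\hat\btau,\cdot)-\bpsi'(\btau-\hat\btau)\ge0\ \text{ a.e.},\qquad \PP_0[\bpsi]'(\btau-\hat\btau)\ge0 .
\]
Take the $k+1$ functions $\bpsi$ and $\rho(\hat\btau,\cdot)$, and let $\QQ$ be comparable to $\PP_0$ and match their averages. Comparability gives $\dom F_{\QQ}\subseteq\dom F_{\PP_0}$. On the latter set,
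\[
F_{\QQ}(\btau)-F_{\QQ}(\hat\btau)=\QQ[\Delta_{\btau}]+\PP_0[\bpsi]'(\btau-\hat\btau).
\]
Both terms are nonnegative, so the minimizers of $F_{\QQ}$ are the points at which both vanish. Since $\QQ$ and $\PP_0$ have the same null sets, they have the same minimizers.
\end{proof}

\subsection{Proof of Theorem \ref{dual}}

\begin{proof}
Write $(1-2q)\tilde\QQ=g\QQ$, where $0\le g\le1$ and $\QQ[g\|\bx\|^2]<\infty$. Up to the factor $1-2q$, the inner problem maximizes $\QQ[g\ell_{\bbeta}]$ subject to $\QQ[g]=1-2q$ and $\QQ[g\bx_{(i)}\bx_{(i)}']\preceq(1+\alpha)\bI$. It is bounded because $|\ell_{\bbeta}|\le|\bx'\bbeta|$.

The measures $t\min(\QQ,\PP_{\bbeta^*,\sigma})$, $0<t<1$, satisfy the matrix inequalities strictly, and their masses cover a neighborhood of $1-2q$. The optimal value is therefore a finite concave function of the right-hand sides near their given values. A supergradient supplies Lagrange multipliers $\lambda$ and $\bLambda_i\succeq0$ with no duality gap. Maximizing the Lagrangian pointwise over $g$, using monotone convergence, gives $\QQ[\rho]$. The number of variables is at most $d+1+d(b+1)/2\le3db$.
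\end{proof}

\subsection{Proof of Lemma \ref{core}}

We use repeated bisection, as in the localization method of \citet{LS93} and the waist theorem of \citet{G03}. Bisection can preserve only about as many averages as there are dimensions, so we apply it to several independent copies of $\ba$ at once.

\begin{proof}
Let $r=\lceil4(k+1)/n\rceil$, and let $\bar\ba=(\ba_1,\dots,\ba_r)$ be standard Gaussian in $\R^{rn}$. Choose $h_1,\dots,h_k$ spanning $\cU$, and put
\[
\Phi(\bar\ba)=\Bigl(\sum_ih_1(\ba_i),\ \dots,\ \sum_ih_k(\ba_i),\ \|\bar\ba\|^2\Bigr)\in\R^{k+1}.
\]
Call a convex set $\cK$ of positive measure {\em balanced} if $\E[\Phi\mid\cK]=\E\Phi$. The whole space is balanced. The mean $\bmm(\cK)=\E[\bar\ba\mid\cK]$ of a balanced set has squared norm at most $rn$. Choose a balanced $\cK$ for which $\|\bmm(\cK)\|^2$ is within $1/64$ of the supremum. Let $\bmm$ and $\boldsymbol\Sigma$ be the conditional mean and covariance on $\cK$.

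We claim that $\boldsymbol\Sigma$ has at most $k+1$ eigenvalues that are at least $1/2$. Otherwise, let $\mathcal S$ be the span of $k+2$ such eigenvectors. On the unit sphere of $\mathcal S\times\R$, the map
\[
(\be,t)\longmapsto\E\bigl[\operatorname{sign}(\be'\bar\ba+t)\,(1,\Phi)\mid\cK\bigr]\in\R^{k+2}
\]
is odd, and it is continuous by dominated convergence. By the Borsuk--Ulam theorem it has a zero. The first coordinate shows that $\be\ne\bzero$ there, and we rescale so that $\|\be\|=1$. The corresponding hyperplane cuts $\cK$ into two balanced sets of equal measure. Their means are $\bmm\pm\bv$, where $\bv=\E[\operatorname{sign}(\be'\bar\ba+t)\bar\ba\mid\cK]$. By (F2),
\[
\be'\bv=\E\bigl[|\be'\bar\ba+t|\mid\cK\bigr]\ge1/\sqrt{32}.
\]
One of the two means thus has squared norm at least $\|\bmm\|^2+1/32$. This contradicts the choice of $\cK$ and proves the claim.

Since $\boldsymbol\Sigma\preceq\bI$, the claim gives
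\[
\|\bmm\|^2=rn-\tr\boldsymbol\Sigma\ge rn-(k+1)-rn/2\ge rn/4 .
\]
Write $\bmm=(\bmm_1,\dots,\bmm_r)$. Averaging over signs shows that some $\varepsilon_i=\pm1$ satisfy $\|\sum_i\varepsilon_i\bmm_i\|^2\ge\|\bmm\|^2$. Let $\bw$ be the direction of this sum. If $h\in\cU$ majorizes $|\bw'\ba|$, then
\[
\frac{\sqrt{rn}}2\le\sum_i|\bw'\bmm_i|\le\E\Bigl[\sum_ih(\ba_i)\Bigm|\cK\Bigr]=r\,\E h(\ba).
\]
The result follows from $r\le(4k+n+4)/n$.
\end{proof}

\subsection{Proof of Lemma \ref{width}}

\begin{proof}
Add the function $\|\ba\|$ to $\cU$. This only enlarges $\cW$, and makes it a symmetric convex body.

Let $\cF$ be any subspace of dimension at least $d/5$, and let $R$ be the radius of $\cW^\circ\cap\cF$. By polarity, $\bP_{\cF}\cW$ contains the ball of radius $1/R$ in $\cF$. If $h(\ba)\ge|\bw'\ba|$, then Jensen's inequality gives $\E[h(\ba)\mid\bP_{\cF}\ba]\ge|(\bP_{\cF}\bw)'\ba|$. These conditional expectations form a space of dimension at most $k+1$ on $\cF$. For every unit vector of $\cF$, that space contains a majorant with mean at most $R$. Lemma~\ref{core} yields
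\begin{equation}\label{rad}
R\ge c\,d/\sqrt k .
\end{equation}

Take $\bA$ from (F3) for the body $\cW$, and let $t$ be a median eigenvalue of $\bA$. Let $\cE$ and $\cE_1$ be spanned by the eigenvectors with eigenvalues at least $t$ and at most $t$, respectively. Both have dimension at least $d/2$. The maps $t\bP_{\cE}\bA^{-1}$ and $t^{-1}\bP_{\cE_1}\bA$ are contractions, so
\[
\omega(\bP_{\cE}\cW)\,\omega(\cW^\circ\cap\cE_1)\le\omega(\bP_{\cE}\cW)\,\omega(\bP_{\cE_1}\cW^\circ)\le Cd\log d .
\]
The low $M^*$ estimate in $\cE_1$, together with (\ref{rad}), gives $\omega(\cW^\circ\cap\cE_1)\ge cd^{3/2}/\sqrt k$. Hence $\omega(\bP_{\cE}\cW)\le C\sqrt{k/d}\,\log d$. Dividing by $\E\|\bP_{\cE}\ba\|\ge c\sqrt d$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{match}}

Step 2 uses the approximation of $\Pi_1$ from Pisier's bound on the $K$-convexity constant \citep{P89}. Step 3 expands in Hermite polynomials along a random direction, as statistical query lower bounds do \citep{DKS17}.

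\begin{proof}
Put $p=6L$, $M=e^p=(d/\eta)^6$ and $J=\lceil4p\rceil$.

\medskip\noindent{\em Step 1: truncation.}
Let $\cV\subset L_1(\PP_0)$ be spanned by $1,\psi_1,\dots,\psi_k$, and let
\[
\cC=\{f\in\cV:\ f\ge0,\ \PP_0[f]=1\}.
\]
Take an Auerbach basis $(f_i)$ of $\cV$. This means that $\|f_i\|_{L_1}=1$ and that the coefficients of any $f\in\cV$ are at most $\|f\|_{L_1}$ in absolute value. Define
\[
\cG=\Bigl\{\sum_i|f_i|\le M,\ y^2\le2p\Bigr\},\qquad \bar f=f\,1_{\cG}.
\]
Markov's inequality and the Gaussian tail bound give $\PP_0(\cG^c)\le(k+3)/M$. For $f\in\cC$ we have
\begin{equation}\label{trunc}
0\le\bar f\le M,\qquad\PP_0[\bar f]\le1,
\end{equation}
and these functions lie in a space of dimension at most $k+1$. By Mehler's formula,
\begin{equation}\label{mehler}
\PP_{\delta\bu}[\bar f]-\PP_0[\bar f]=\sum_{j\ge1}\delta^jA_j\bar f(\bu),\qquad A_jf(\bu):=\PP_0[f\,H_j(y)H_j(\bu'\bx)].
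\end{equation}

\medskip\noindent{\em Step 2: the linear term.}
We have $A_1\bar f(\bu)=\bw_f'\bu$ with $\bw_f=\PP_0[\bar f\,y\bx]$. Integrating over $y\sim N(0,1)$, define
\[
g_f(\ba)=\E_y\bigl[|y|\,\bar f(\operatorname{sign}(y)\ba,y)\bigr].
\]
This is linear in $f$. For $f\in\cC$ it satisfies $0\le g_f\le M$, $\E g_f\le\sqrt{2p}$ and $\Pi_1g_f(\ba)=\bw_f'\ba$.

By Bernstein's inequality, the derivative at $0$ of a polynomial of degree at most $J$ is bounded by $2J$ times its supremum norm on $[-\frac12,\frac12]$. The Hahn--Banach theorem then gives a signed measure $\nu$ on this interval, of total variation at most $2J$, with $\int t^jd\nu=1_{\{j=1\}}$ for $0\le j\le J$. For $j>J$ we have $|\int t^jd\nu|\le2J2^{-J}$. Therefore
\[
\Pi_1=\int O_t\,d\nu(t)+Z,\qquad\|Z\|\le2J2^{-J},
\]
as operators on $L_2$. Let $\zeta=\sup_{f\in\cC}|Zg_f|$. By (\ref{sup}), $\E\zeta\le M\sqrt{k+1}\cdot2J2^{-J}\le1$. Since $O_tg_f\ge0$, every $f\in\cC$ satisfies
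\[
|\bw_f'\ba|\le h_f(\ba):=\int O_tg_f(\ba)\,d|\nu|(t)+\zeta(\ba),\qquad\E h_f\le2J\sqrt{2p}+1\le CL^{3/2}.
\]
The functions $h_f$ lie in a space of dimension at most $k+2$. Lemma~\ref{width} provides a subspace $\cE$ of dimension $n\ge d/2$ such that
\begin{equation}\label{lin}
\E\sup_{f\in\cC}|A_1\bar f(\bu)|\le CL^{5/2}\sqrt k/d .
\end{equation}
Here and in Step 3, $\bu$ is uniform on the unit sphere of $\cE$.

\medskip\noindent{\em Step 3: the higher terms.}
View $A_j$ as an operator from $L_2(\PP_0)$ to $L_2$ of this sphere. By (F4), $A_iA_j^*=0$ for $i\ne j$, and $A_jA_j^*$ has kernel $(\bu'\bv)^j$. Let $u_1$ be one coordinate of $\bu$ in $\cE$. Schur's test gives
\begin{equation}\label{schur}
\|A_j\|^2\le\E|u_1|^j\le(j/n)^{j/2},\qquad j\ge2 .
\end{equation}
For $j=2,3$ we use the exact eigenvalues on spherical harmonics. The kernel $(\bu'\bv)^2$ has eigenvalues $\frac1n$ in degree 0 and $\frac2{n(n+2)}$ in degree 2. The kernel $(\bu'\bv)^3$ has eigenvalues $\frac3{n(n+2)}$ in degree 1 and $\frac6{n(n+2)(n+4)}$ in degree 3. All other eigenvalues vanish.

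We have $A_j=A_j\Pi_{2j}$, where the chaos is taken in the $d+1$ variables $(\bx,y)$. By (\ref{trunc}), $\|\bar f\|_{L_{p/(p-1)}}\le M^{1/p}=e$, so $\|\Pi_{2j}\bar f\|_{L_2}\le ep^j$ for $f\in\cC$. We apply (\ref{sup}) to the set $\{\Pi_{2j}\bar f:f\in\cC\}$. For $j=2$ we first split off the spherical mean of $A_2\bar f$, which is at most $ep^2/\sqrt n\le Cp^2\sqrt k/d$ in absolute value. This gives
\begin{equation}\label{low}
\E\sup_{f\in\cC}|A_2\bar f|+\E\sup_{f\in\cC}|A_3\bar f|\le Cp^3\sqrt k/d .
\end{equation}
Since $L\le d^{1/6}$ and $d$ is large, $Jp^4/n\le1/2$. So (\ref{schur}) gives
\begin{equation}\label{mid}
\sum_{j=4}^{J-1}\E\sup_{f\in\cC}|A_j\bar f|\le e\sqrt{k+1}\sum_{j=4}^{J-1}\Bigl(\frac{jp^4}n\Bigr)^{j/4}\le e\sqrt{k+1}\,\frac{p^4}n\sum_{j\ge4}j\,2^{-(j-4)/4}\le Cp^4\frac{\sqrt k}d .
\end{equation}
For the tail, put $S_m=\sum_{j\ge m}\delta^{j-m}A_j$. Schur's test for $S_mS_m^*$ and the Cauchy--Schwarz inequality give
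\[
\|S_m\|^2\le\E\frac{|u_1|^m}{1-|u_1|}\le C\,(\E u_1^{2m})^{1/2},
\]
because $\E(1-u_1^2)^{-2}=\frac{(n-2)(n-4)}{(n-3)(n-5)}\le C$. Thus $\|S_0\|\le C$ and $\|S_J\|^2\le C(2J/n)^{J/2}\le Ce^{-J}\le CM^{-4}$. By (\ref{sup}) and (\ref{trunc}),
\begin{equation}\label{tail}
\E\sup_{f\in\cC}|S_J\bar f|\le C\sqrt k/M\le C\sqrt k/d .
\end{equation}
Insert (\ref{lin}) and (\ref{low})--(\ref{tail}) in (\ref{mehler}). If $c$ in the statement is small enough, then
\[
\E\sup_{f\in\cC}\bigl|\PP_{\delta\bu}[\bar f]-\PP_0[\bar f]\bigr|\le C\delta L^4\sqrt k/d\le q/20 .
\]
Also $\E\,\PP_{\delta\bu}(\cG^c)=\E\,S_01_{\cG^c}(\bu)\le C\sqrt{(k+3)/M}\le\eta/10$. By Markov's inequality, with probability at least $4/5$,
\begin{equation}\label{good}
\sup_{f\in\cC}\bigl|\PP_{\delta\bu}[\bar f]-\PP_0[\bar f]\bigr|\le q/2\qquad\text{and}\qquad\PP_{\delta\bu}(\cG^c)\le\eta .
\end{equation}
As $4/5>1/2$, we can fix $\bu$ such that (\ref{good}) holds for both $\bu$ and $-\bu$.

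\medskip\noindent{\em Step 4: the outliers.}
We treat the sign $+$; the other is identical. Put
\[
\mu=(1-q)\bigl(1_{\cG}\PP_{\delta\bu}+1_{\cG^c}\PP_0\bigr)+\tfrac q4\PP_0 .
\]
Every $f\in\cV$ is bounded on $\cG$, and hence $\mu$-integrable. Consider the linear functional on $\cV$ given by
\[
\Xi(f)=\PP_0[f]-\mu[f]=\tfrac{3q}4\PP_0[f]-(1-q)\bigl(\PP_{\delta\bu}[\bar f]-\PP_0[\bar f]\bigr).
\]
By (\ref{good}), $\Xi\ge q/4$ on $\cC$.

The functionals $f\mapsto\PP_0[fg]$, with $g$ bounded and nonnegative, form a convex cone in the finite-dimensional space $\cV^*$. Suppose $\Xi$ is not in this cone. Separation gives a nonzero $f\in\cV$ with $\Xi(f)\le0$ and $\PP_0[fg]\ge0$ for all such $g$. Then $f$ is a positive multiple of an element of $\cC$, a contradiction.

So $\Xi(f)=\PP_0[fg]$ for some bounded $g\ge0$. The measure $\QQ_+=\mu+g\PP_0$ agrees with $\PP_0$ on $\cV$. Since $1\in\cV$, it is a probability distribution, and it satisfies (i). Its density with respect to $\PP_0$ is at least $q/4$, and (ii) follows from the definition of $\mu$ and (\ref{good}).
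\end{proof}

\subsection{Proof of Corollary \ref{bias}}

\begin{proof}
Apply Theorem~\ref{match} to the functions of Definition~\ref{order}, with $q/2$ in place of both $q$ and $\eta$. Then $L\le12\log d$, and $\QQ_\pm$ is within total variation distance $q$ of $\PP_{\pm\delta\bu}$. The point $\bbeta_0$ belongs to both $T(\QQ_+)$ and $T(\QQ_-)$, and it is at distance at least $\delta$ from one of $\pm\delta\bu$. The noise level is $\sqrt{1-\delta^2}$, so $B(T,q)\ge\Gamma(\delta)$. Take the supremum over admissible $\delta<1$.
\end{proof}

\subsection{Proof of Theorem \ref{up}}

\begin{proof}
Let $\PP$ be $\PP_{\bbeta^*,\sigma}$ in (a), and the empirical distribution of the clean samples in (b). In both cases $\QQ$ is within total variation distance $q$ of $\PP$. Suppose that
\begin{equation}\label{cov}
\bigl\|\PP[\bx_{(i)}\bx_{(i)}']-\bI\bigr\|\le\alpha,\qquad i=1,\dots,s .
\end{equation}
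Then $\Omega(\QQ)$ contains the normalization of $\min(\PP,\QQ)$, and the objective of (\ref{block}) is a finite convex function.

For $\tilde\QQ\in\Omega(\QQ)$, let $(1-2q)\tilde\QQ-\PP=\mu_+-\mu_-$ be the Jordan decomposition. Then $\mu_+\le(\QQ-\PP)_+$ has mass at most $q$, and $\mu_-\le\PP$ has mass at most $3q$. Given a unit vector $\bv$, choose unit vectors $\be_{(i)}$ parallel to its blocks, and put $\chi=\sum_i(\be_{(i)}'\bx_{(i)})^2$. Then $(\bv'\bx)^2\le\chi$. The constraints and (\ref{cov}) give $\mu_+[\chi]\le\mu_-[\chi]+2\alpha s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lev}
(\mu_++\mu_-)\bigl[|\bv'\bx|\bigr]\le\sqrt{8q\,(\mu_-[\chi]+\alpha s)} .
\end{equation}
The left side bounds the Lipschitz constant of $\bbeta\mapsto(1-2q)\tilde\QQ[\ell_{\bbeta}]-\PP[\ell_{\bbeta}]$ in the direction $\bv$. We will also use
\begin{equation}\label{pop}
\PP_{\bbeta^*,\sigma}[\ell_{\bbeta^*+t\bv}-\ell_{\bbeta^*}]=\sqrt{2/\pi}\,\bigl(\sqrt{t^2+\sigma^2}-\sigma\bigr).
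\end{equation}

(a) Here (\ref{cov}) holds with $\alpha=0$, and $\PP[e^{\chi/4}]=2^{s/2}$. For $r=2s\log2+4\log(1/q)$,
\[
\mu_-[\chi]\le3qr+\PP[(\chi-r)_+]\le3qr+4q .
\]
So (\ref{lev}) is at most $\sqrt{2/\pi}\,C\kappa$, uniformly in $\tilde\QQ$ and $\bv$. Assume $C\kappa<1$, since otherwise there is nothing to prove. By (\ref{pop}), the right derivative of $t\mapsto(1-2q)\tilde\QQ[\ell_{\bbeta^*+t\bv}]$ is at least
\[
\sqrt{2/\pi}\,\Bigl(\frac t{\sqrt{t^2+\sigma^2}}-C\kappa\Bigr).
\]
This bound does not depend on $\tilde\QQ$, and it is positive for $t>\sigma\Gamma(C\kappa)$. Hence the objective of (\ref{block}) increases strictly along every ray beyond that radius. Minimizers therefore exist, and all lie within distance $\sigma\Gamma(C\kappa)$ of $\bbeta^*$.

(b) We use three standard Gaussian estimates \citep{V18}, each failing with probability at most $1/(3d)$. First, (\ref{cov}) holds, by the bound for sample covariance matrices and a union bound over the blocks.

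Second, let $m=\lceil3qN\rceil\le4qN$. For a set $I$ of $m$ samples, let $\bX_{I,i}$ be the submatrix of the clean design with rows in $I$ and columns in block $i$. The quantity $(\sum_i\|\bX_{I,i}\|^2)^{1/2}$ is a 1-Lipschitz function of the design, with mean at most $C\sqrt{s(m+b)}$. There are at most $q^{-m}$ sets $I$. Gaussian concentration gives, uniformly in $\tilde\QQ$ and $\bv$,
\[
\mu_-[\chi]\le\frac1N\max_I\sum_i\|\bX_{I,i}\|^2\le Cq\bigl(s+\log(1/q)\bigr)+Cd/N .
\]
Put $\kappa_N=\kappa+\alpha\sqrt s$. Since $\sqrt{q\alpha s}\le q\sqrt s+\alpha\sqrt s$ and $\sqrt{d/N}\le\alpha\sqrt s$, the right side of (\ref{lev}) is at most $C\kappa_N$.

Third, fix $t=C_1\sigma\kappa_N$. The process $\bbeta\mapsto(\PP-\PP_{\bbeta^*,\sigma})[\ell_{\bbeta}-\ell_{\bbeta^*}]$ has sub-Gaussian increments with constant $C/\sqrt N$. By Dudley's inequality, its absolute value is at most $Ct\sqrt{d/N}$ on $\|\bbeta-\bbeta^*\|\le t$.

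If $t\le\sigma$, these estimates and (\ref{pop}) give, for all $\tilde\QQ\in\Omega(\QQ)$ and all unit vectors $\bv$,
\[
(1-2q)\tilde\QQ[\ell_{\bbeta^*+t\bv}-\ell_{\bbeta^*}]\ge\frac{t^2}{4\sigma}-Ct\kappa_N .
\]
Choose $C_1>4C$, and then take $c\le1/C_1$ in the statement, so that $t\le\sigma$. The objective of (\ref{block}) is then strictly larger on the sphere of radius $t$ around $\bbeta^*$ than at $\bbeta^*$. By convexity, every minimizer lies inside that sphere. Finally, $sb\le2d$ gives $\alpha\sqrt s\le C\sqrt{(d+s\log d)/N}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
If $T(\PP_0)$ is empty, the bias is infinite. Otherwise the lower bound follows from Theorem~\ref{cert} and Corollary~\ref{bias}.

The upper bound is trivial for $q>1/4$ once $C\ge4$. For $q\le1/4$, take $b=\lfloor k/(3d)\rfloor\ge k/(6d)$. By Theorem~\ref{dual}, the block formulation has at most $k$ variables. Since $s\le2d/b\le12d^2/k$, Theorem~\ref{up}(a) gives the bound.

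The bounds on $q^*(k)$ follow because $\Gamma(t)$ is finite exactly when $t<1$.
\end{proof}

\end{document}
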